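\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\rdf}{\ensuremath{\rho df_\bot^\neg}}
\newcommand{\sn}{{\sim}}
\newcommand{\FO}{\mathrm{FO}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\n}[1]{\mathtt{#1}}
\newcommand{\tr}[1]{\langle #1\rangle}
\newcommand{\Tower}{\textsc{Tower}}

\title{Deciding Equality-Free First-Order Queries over Four-Valued Guarded Knowledge Bases and RDFS with Negative Statements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the Open World Assumption (OWA), classical first-order queries are undecidable even over the empty knowledge base. Straccia and Casini added negative statements to RDFS by means of a four-valued logic, \rdf, and left query answering open.

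We show that four-valued semantics admits \emph{all} equality-free first-order queries, with any nesting of negation and quantifiers, and does so well beyond RDFS. For these queries:
$(i)$ entailment from knowledge bases in the guarded negation fragment is decidable, is the same over finite models, and is in coNP in data complexity, even if the range of each quantifier may depend on one other variable;
$(ii)$ its combined complexity is \Tower-complete;
$(iii)$ entailment from \rdf\ graphs is NP-complete, is $\Pi^p_2$-complete if quantifiers may be restricted to classes, and in both cases is polynomial for a fixed query; and
$(iv)$ decidability is lost if ranges may depend on two variables, or if excluded middle is imposed on one binary predicate.
Result $(i)$ rests on a new decidable fragment of classical first-order logic in which only positive occurrences of atoms need guards. It strictly extends the guarded negation fragment, has the finite model property, and is characterised by a preservation theorem.
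\end{abstract}

\section{Introduction}

RDF Schema (RDFS) represents knowledge by triples such as $(\n{dairy},\s{sc},\n{animalProduct})$, which makes one class a subclass of another. The logic \rdf\ of Straccia and Casini~\cite{SC22} adds negative and universal statements. Writing $\sn$ for its negation, the triple
\[
(\n{sorbet},\sn\n{contains},\star_{\n{animalProduct}})
\]
says that sorbet contains no animal product. The semantics is four-valued~\cite{Belnap}: each predicate has a positive and a negative extension, and a tuple may be in one, both or neither.

Whoever stores such statements will want to ask questions like
\begin{eqnarray}
&&\text{``does \emph{some} dessert contain \emph{no} dairy product?'';}\label{q1}\\
&&\text{``is \emph{every} dairy product \emph{absent} from \emph{some} dessert?'';}\label{q2}\\
&&\text{``is there a guest for whom some dessert is free of \emph{all their} allergens?''.}\label{q3}
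\end{eqnarray}
Under the OWA an answer must hold in all models. With classical negation, this is undecidable for first-order queries. It is undecidable even for conjunctive queries with safe negation over DL-Lite$_{core}$~\cite{MO26}. For this reason, work on querying ontologies concentrates on conjunctive queries and on tightly controlled forms of negation.

\paragraph{Contribution.}
We show that four-valued negation needs no such control. We consider all equality-free first-order queries and also let a quantifier carry a \emph{range}, as in ``for all $y$ to which $x$ is allergic''. In $\FO_k$ a range may depend on $k$ other variables. Thus (\ref{q1}) and (\ref{q2}) are in $\FO_0$, and (\ref{q3}) is in $\FO_1$. We obtain the following completeness results, with upper bounds on data complexity in brackets.
\begin{center}\small
\begin{tabular}{|l|l|l|l|}\hline
Knowledge base & no ranges & $\FO_0$ & $\FO_1$\\\hline
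guarded negation fragment & \Tower\ [coNP] & \Tower\ [coNP] & \Tower\ [coNP]\\
\rdf\ graph & NP [P] & $\Pi^p_2$ [P] & see Remark~\ref{rem:pred}\\\hline
\end{tabular}
\end{center}
The first row includes the four-valued description logic $\mathcal{ALCHIO}$ and frontier-guarded existential rules. There, first-order queries obey the same coNP bound in the data as conjunctive queries. The second row follows from a reduction of $\FO_0$ to positive existential queries that is valid for all existential rules. In contrast, $\FO_2$ is undecidable over the empty knowledge base.

Our main tool is a result about classical logic. The \emph{positively guarded fragment} (PG) asks for guards only on positive occurrences of atoms. Negated atoms may link any variables, under any quantifier alternation. We prove that PG is decidable and has the finite model property (Theorem~\ref{th:pg}), and that it expresses exactly the first-order properties that pass from a structure to its covers (Theorem~\ref{th:char}). The key step is to replace a witness that depends on unguarded variables by a bounded stock of witnesses that do not.

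\paragraph{Related Work.}
In~\cite{SC22} entailment between graphs is studied and query answering is listed as future work. We use the semantics of that paper but not its deductive system. Four-valued description logics reduce to classical ones by doubling the predicates~\cite{MMH13}, and conjunctive queries with truth-value operators over them are studied in~\cite{BBK24}. Patel-Schneider~\cite{PS90} obtained a decidable four-valued first-order logic by weakening the quantifiers. We keep the standard quantifiers and restrict the knowledge base instead.

Undecidability of classical queries with negation is shown in~\cite{Rosati07,GIKK15,MO26}. The closest positive result is the decidability of the \emph{guarded negation fragment} (GNFO)~\cite{BCS15} and of its queries~\cite{BCO12}, on which we build. GNFO cannot express relational division~\cite{BCO12}, which is the pattern of (\ref{q1}) and (\ref{q3}). Voigt~\cite{Voigt19} extends its syntax with separated variables, and the extension has the same expressive power as GNFO. PG is strictly more expressive.

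A four-valued query without ranges is a \emph{positive} formula in the sense of Lyndon~\cite{Lyndon59}. Validity of positive sentences is NP-complete~\cite{Kozen81}. Entailment between them is undecidable, and is decidable without disjunction~\cite{CMM15}. Positive queries with universal ranges are studied under closed-world semantics in~\cite{GLS14}. Our treatment of rules adapts two known ideas: fresh constants for universal goals~\cite{MNPS91}, and linear constant restrictions~\cite{BS96}. We know of no earlier decidability result for arbitrary positive queries over guarded theories.

Section~\ref{sec:prel} fixes the notions we need. Section~\ref{sec:main} introduces PG, derives the two decision procedures and proves the lower bounds. Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prel}

Signatures are finite and consist of predicates and constants. An \emph{atom} is a relational atom or an equality, and $\var(\alpha)$ is its set of variables. A \emph{fact} is a ground relational atom. Homomorphisms preserve constants. The symbols $\neg$ and $\to$ are always classical.

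\paragraph{Syntax.}
Each predicate $p$ has a companion $\sn p$ of the same arity, and $\sn\sn p$ is $p$. A \emph{knowledge base} (KB) is a finite set of classical first-order sentences over these predicates. For instance, a subclass statement in the style of~\cite{SC22} is the pair $\forall x(c(x)\to d(x))$ and $\forall x(\sn d(x)\to\sn c(x))$.

\begin{definition}[Query]
\emph{Queries} are generated by
\[
q ::= \top \mid p(\bar t)\mid \sn q\mid q\wedge q\mid(\forall\bar y{:}\rho)\,q\ ,
\]
where the \emph{range} $\rho$ is a possibly empty conjunction of relational atoms. We define $\bot$, $\vee$ and $(\exists\bar y{:}\rho)$ by duality with respect to $\sn$. The variables of $\rho$ outside $\bar y$ are the \emph{parameters} of the quantifier. A query is in $\FO_k$ if each quantifier has at most $k$ parameters. It is \emph{plain} if all ranges are empty.
\end{definition}

\noindent So the plain queries are the ordinary equality-free first-order formulas.

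\paragraph{Semantics.}
A four-valued interpretation is a classical structure, with no constraint relating $p$ and $\sn p$. The classical formulas $q^+$ and $q^-$ say that $q$ is true and that it is false:
\[
\begin{array}{c|c|c}
q&q^+&q^-\\\hline
\top&\top&\bot\\
p(\bar t)&p(\bar t)&(\sn p)(\bar t)\\
\sn q_1&q_1^-&q_1^+\\
q_1\wedge q_2&q_1^+\wedge q_2^+&q_1^-\vee q_2^-\\
(\forall\bar y{:}\rho)\,q_1&\forall\bar y(\rho\to q_1^+)&\exists\bar y(\rho\wedge q_1^-)
\end{array}
\]
A KB $K$ \emph{entails} a closed query $q$, written $K\models q$, if $q^+$ holds in all models of $K$. Answer variables are instantiated by constants, so they do not count as parameters. In \emph{data complexity}, only the facts of $K$ vary. If each $\sn p$ is the complement of $p$, then $q^+$ is the classical meaning of $q$. Hence four-valued answers are classically sound.

\paragraph{Rules and \rdf.}
An \emph{(existential) rule} is a sentence $\forall\bar x(\beta\to\exists\bar z\,\eta)$, where $\beta$ and $\eta$ are non-empty conjunctions of relational atoms and all of $\bar x$ occur in $\beta$. It is \emph{Datalog} if $\bar z$ is empty. A \emph{rule KB} consists of rules $\Sigma$ and facts $D$.

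A \rdf\ \emph{graph} $G$ is a finite set of triples $(s,p,o)$, $(s,p,\star_c)$ and $(\star_c,p,o)$. Its reserved predicates are $\s{sp},\s{sc},\s{type},\s{dom},\s{range},\bot_{\s c},\bot_{\s p}$. We restate its semantics~\cite[Definition~5]{SC22} as a fixed Datalog program $\Sigma_\rho$. The atom $(x,p,y)$ means that $(x,y)$ is in the positive extension of $p$. The predicates $\s P$ and $\s C$ hold of properties and classes. In a rule, $\sn x$ stands for a new variable $x'$ with $\s{comp}(x,x')$ added to the body.
\begin{enumerate}
\item $(x,p,y)\to\s P(p)$; \ $\s P(x)\to\s P(\sn x)$; \ $\s C(x)\to\s C(\sn x)$; \ $(x,\s{type},c)\to\s C(c)$; \ and $(p,e,c)\to\s P(p)\wedge\s C(c)$ for $e\in\{\s{dom},\s{range}\}$.
\item For $\langle e,d,A\rangle$ equal to $\langle\s{sc},\bot_{\s c},\s C\rangle$ or $\langle\s{sp},\bot_{\s p},\s P\rangle$:\\
$(x,e,y)\to A(x)\wedge A(y)\wedge(\sn y,e,\sn x)\wedge(x,d,\sn y)$; \ $(x,d,y)\to(x,e,\sn y)$;\\
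$(x,e,y)\wedge(y,e,z)\to(x,e,z)$; \ $(x,d,x)\wedge A(y)\to(x,d,y)$.
\item $(p,\s{sp},p')\wedge(x,p,y)\to(x,p',y)$; \ $(c,\s{sc},c')\wedge(x,\s{type},c)\to(x,\s{type},c')$.
\item $(p,\s{dom},c)\wedge(x,p,y)\to(x,\s{type},c)$;\\
$(p,\s{dom},c)\wedge(x,\s{type},\sn c)\wedge(z,p,y)\to(x,\sn p,y)$; \ and symmetrically for $\s{range}$.
\item $\s{star}(s,p,c)\to\s P(p)\wedge\s C(c)$; \ $\s{star}(s,p,c)\wedge(y,\s{type},c)\to(s,p,y)$;\\
$\s{star}(s,p,c)\wedge(s,\sn p,y)\to(y,\s{type},\sn c)$; \ and symmetrically, with a second predicate, for $\star_c$ in subject position.
\end{enumerate}
The facts $D_G$ are the triples of $G$, with blank nodes read as constants and $(s,p,\star_c)$ read as $\s{star}(s,p,c)$. They also include $\s P(e)$ for reserved $e$, and $\s C(c_0)$ for a fresh $c_0$. Finally, every constant $t$ in use, including those of the query, has one partner $\sn t$, with facts $\s{comp}(t,\sn t)$ and $\s{comp}(\sn t,t)$.

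A \emph{model of $G$} is a finite model of $\Sigma_\rho\cup D_G$ in which $\s{comp}$ is the graph of an involution and distinct literals have distinct values.\footnote{In~\cite{SC22} a property need not be a resource. Making it one changes no extension and violates no condition, so we regard all elements as resources. Symmetry and sub-transitivity of disjointness follow from item 2.} In a query over $G$, the atom $c(x)$ means $(x,\s{type},c)$ and $p(x,y)$ means $(x,p,y)$. We write $G\models q$ if $q^+$ holds in all models of $G$.

\begin{example}[Running example]\label{ex:run}
Let $G$ consist of
\begin{gather*}
(\n{sorbet},\s{type},\n{dessert}),\quad(\n{butter},\s{type},\n{dairy}),\\
(\n{dairy},\s{sc},\n{animalProduct}),\quad(\n{sorbet},\sn\n{contains},\star_{\n{animalProduct}}).
\end{gather*}
Questions (\ref{q1})--(\ref{q3}) are the queries
\begin{align*}
q_1&=(\exists z{:}\n{dessert}(z))\,(\forall y{:}\n{dairy}(y))\,\sn\n{contains}(z,y),\\
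q_2&=(\forall y{:}\n{dairy}(y))\,(\exists z{:}\n{dessert}(z))\,\sn\n{contains}(z,y),\\
q_3&=(\exists x{:}\n{guest}(x))\,(\exists z{:}\n{dessert}(z))\,(\forall y{:}\n{allergicTo}(x,y))\,\sn\n{contains}(z,y).
\end{align*}
Then $G\models q_1$. Now replace the last triple by $(\n{sorbet},\sn\n{contains},\n{butter})$. The query $q_1$ still holds in the least model, but it is no longer entailed. So evaluating queries in the canonical model is unsound.
\end{example}

\paragraph{Guarded negation.}
GNFO formulas are built from atoms by $\wedge$, $\vee$, $\exists$ and $\gamma\wedge\neg\theta$, where the atom $\gamma$ contains the free variables of $\theta$. Formulas with at most one free variable can be negated freely, by using the guard $x=x$. \emph{Unary-negation} formulas use only such negations. A KB is \emph{guarded} if its sentences are in GNFO. \Tower\ is the class of problems solvable in time bounded by a tower of exponentials of elementary height, with hardness under elementary reductions~\cite{Schmitz16}.

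We use the following results from~\cite{BCS15} and~\cite[Theorem~2.1, Sections~7 and~9]{BCO12}.

\begin{proposition}\label{pr:gnfo}
For GNFO sentences, with constants and equality:
\begin{enumerate}
\item satisfiability is in \textsc{2ExpTime}, and every satisfiable sentence has a finite model;
\item for fixed $\theta$, deciding whether a finite set of facts is satisfiable together with $\theta$ is in NP.\footnote{In~\cite{BCO12} distinct data values are distinct elements. Without that convention, first guess which constants coincide.}
\end{enumerate}
\end{proposition}

We also need a standard instance of the Feferman--Vaught composition method. Write $\equiv_k$ for agreement on all formulas of quantifier rank at most $k$.

\begin{proposition}\label{pr:comp}
Let a structure $N$ be the union of induced substructures $N_1$ and $N_2$, with each tuple of each relation lying in one of them. Let $N_1\cap N_2$ consist of the constants and the entries of $\bar a$. If $b,b'\in N_1$ and $(N_1,\bar a,b)\equiv_k(N_1,\bar a,b')$, then $(N,\bar d,b)\equiv_k(N,\bar d,b')$ for every tuple $\bar d$ in $N_2$.
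\end{proposition}
\begin{proof}
In the Ehrenfeucht--Fra\"iss\'e game, Duplicator follows her winning strategy in $N_1$ and copies all other moves. The elements of $N_1\cap N_2$ are named, so the resulting map is the identity on $N_2$ and keeps $N_1\setminus N_2$ inside itself. Tuples in $N_1$ or in $N_2$ therefore keep their atomic type. Any other tuple is in no relation, and neither is its image.
\end{proof}

\section{Extending Query Answering to First-Order Logic}\label{sec:main}

We have $K\not\models q$ if and only if $K\wedge\neg q^+$ is satisfiable. The sentence $\neg q^+$ is in general not guarded, but outside the ranges all its atoms are negated. This suggests the following fragment of classical logic.

\subsection{Syntax of the Positively Guarded Fragment}

With each formula we record the sets of free variables that are tied together by positive atoms and still await a guard.

\begin{definition}[PG]\label{def:pg}
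\emph{PG formulas} $\chi$ and their families $\ex(\chi)$ of \emph{exposed sets} are defined as follows. Here $\alpha$ and $\gamma$ are atoms, and empty sets are discarded.
\begin{enumerate}
\item $\top$, $\bot$ and $\neg\alpha$ are in PG and have no exposed set;
\item $\alpha$ is in PG, with the exposed set $\var(\alpha)$;
\item $\chi_1\wedge\chi_2$ and $\chi_1\vee\chi_2$ are in PG, with exposed sets $\ex(\chi_1)\cup\ex(\chi_2)$;
\item $\gamma\to\chi$ is in PG, with exposed sets $\{X\in\ex(\chi)\mid X\not\subseteq\var(\gamma)\}$, and $\gamma$ is called a \emph{guard};
\item if $x$ is in no set of $\ex(\chi)$, then $\forall x\,\chi$ is in PG, with exposed sets $\ex(\chi)$;
\item $\exists y\,\chi$ is in PG, and its exposed sets are those $X\in\ex(\chi)$ with $y\notin X$, together with its \emph{support}
\[
U=\textstyle\bigcup\{X\in\ex(\chi)\mid y\in X\}\setminus\{y\}\ .
\]
\end{enumerate}
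\end{definition}

\begin{example}
PG contains every sentence in negation normal form in which no universally quantified variable occurs in an unnegated atom, whatever its quantifier pattern. It also contains
\[
\forall x\forall z\,\big(g(x)\to\exists y\,(r(x,y)\wedge\neg p(z,y)\wedge y\neq z)\big)\ .
\]
Here the witness $y$ depends on $x$ and $z$, but its support is $\{x\}$. Transitivity and $\forall x\forall y(r(x,y)\vee r'(x,y))$ are not PG sentences.
\end{example}

\begin{proposition}\label{pr:embed}
There are polynomial-time, equivalence-preserving translations into PG of all GNFO formulas and of the formulas $\neg q^+$ with $q\in\FO_1$.
\end{proposition}
\begin{proof}
For $\theta$ in GNFO, we translate $\theta$ and $\neg\theta$ by simultaneous induction, the latter into a formula with no exposed set. Negation is pushed through $\wedge$, $\vee$ and $\exists$. The formula $\neg(\gamma\wedge\neg\theta)$ becomes $\gamma\to\theta$, where $\gamma$ covers all exposed sets of $\theta$.

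Likewise, $\neg q^+$ and $\neg q^-$ become formulas with no exposed set. Only quantifiers need attention, and they yield $\forall\bar y(\neg\rho\vee\chi)$ or $\exists\bar y(\rho\wedge\chi)$ with $\ex(\chi)=\emptyset$. In the first, $\neg\rho$ is a disjunction of negated atoms. In the second, only the parameter $x$, if there is one, can be exposed, and we prefix the guard $x=x$.
\end{proof}

\subsection{Semantics of the Positively Guarded Fragment}

\begin{definition}[Cover]
Let $\pi\colon N\to M$ be a homomorphism. A \emph{section} is a homomorphism $e\colon M\to N$ such that $\pi e$ is the identity. A set or tuple is \emph{local} if it lies in the image of a section. We say that $N$ \emph{covers} $M$ via $\pi$ if all elements of $N$ and all tuples in its relations are local.
\end{definition}

\noindent Thus a cover is a union of overlapping copies of $M$ that folds back onto $M$.

\begin{proposition}\label{pr:pres}
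Let $N$ cover $M$ via $\pi$, let $\chi$ be in PG, and let $g$ be an assignment into $N$ with $g(X)$ local for all $X\in\ex(\chi)$. If $M\models\chi[\pi g]$ then $N\models\chi[g]$.
\end{proposition}
\begin{proof}
By induction on $\chi$. For $\neg\alpha$, use that $\pi$ preserves $\alpha$. For $\alpha$, take a section $e$ whose image contains $g(\var(\alpha))$. Then $g=e\pi g$ on $\var(\alpha)$, and $e$ preserves $\alpha$. The cases $\top,\bot,\wedge,\vee$ are immediate.

For $\gamma\to\chi$, suppose $N\models\gamma[g]$. Then $M\models\gamma[\pi g]$ and $g(\var(\gamma))$ is local, so the hypothesis applies to $\chi$. For $\forall x\,\chi$, changing the value of $x$ affects no exposed set. For $\exists y\,\chi$, take a witness $c$ in $M$ and a section $e$ whose image contains $g(U)$. Under $g[y\mapsto e(c)]$ all exposed sets of $\chi$ are local, so $e(c)$ is a witness in $N$.
\end{proof}

In particular, GNFO sentences, being closed under negation, do not distinguish a structure from its covers. Two disjoint $r$-loops cover a single loop, and the PG sentence $\exists x\exists y\,\neg r(x,y)$ separates these structures. So PG is strictly more expressive than GNFO.

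The converse of Proposition~\ref{pr:pres} shows that Definition~\ref{def:pg} misses nothing. The proof follows the usual scheme for preservation theorems, used for GNFO in~\cite{BBC18}.

\begin{theorem}[Characterisation]\label{th:char}
A first-order sentence $\theta$ is equivalent to a PG sentence if and only if every cover of a model of $\theta$, finite or infinite, is a model of $\theta$.
\end{theorem}
\begin{proof}
One direction is Proposition~\ref{pr:pres}. For the other, let $N$ satisfy all PG consequences of $\theta$. By compactness it suffices to show $N\models\theta$. As PG is closed under $\vee$, compactness gives $M\models\theta$ such that every PG sentence true in $M$ is true in $N$. We may assume that the pair $(M,N)$ is countable and recursively saturated~\cite{CK90}.

A \emph{position} consists of assignments $g$ into $M$ and $h$ into $N$ on a finite set $V$ of variables, and a family $\mathcal E\ni\emptyset$ of subsets of $V$. A PG formula is \emph{admissible} if its free variables are in $V$ and each of its exposed sets is contained in a member of $\mathcal E$. The position is \emph{good} if $M\models\chi[g]$ implies $N\models\chi[h]$ for all admissible $\chi$. The empty position is good. A good position has good extensions of three kinds.

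(a) \emph{For $b\in N$, add a variable $x$ with $h(x)=b$, keeping $\mathcal E$.} Take finitely many formulas $\chi_i$ that are admissible after the extension and false in $N$. Then $\forall x\bigvee_i\chi_i$ is admissible before the extension and false in $N$, hence false in $M$. So some value of $x$ in $M$ falsifies all $\chi_i$. Recursive saturation gives a value $g(x)$ that works for all admissible formulas.

(b) \emph{For $a\in M$ and $E\in\mathcal E$, add a variable $y$ with $g(y)=a$, and add $E\cup\{y\}$ to $\mathcal E$.} Take finitely many $\chi_i$ that are admissible after the extension and true in $M$. The support of $\exists y\bigwedge_i\chi_i$ is contained in $E$. So this formula is admissible before the extension, and hence true in $N$. Saturation gives $h(y)$.

(c) \emph{For an atom $\gamma$ with $N\models\gamma[h]$, add $\var(\gamma)$ to $\mathcal E$.} If $\chi$ is admissible afterwards, then $\gamma\to\chi$ was admissible before. So the position remains good.

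Interleave countably many steps. Apply (a) to every $b\in N$ and (c) to every true atom, including $x=x$. From each set added by (c), grow by (b) a chain in $\mathcal E$ whose union is mapped by $g$ onto $M$.

Negated atoms, including inequalities, are always admissible. Hence $\pi(h(x))=g(x)$ defines a homomorphism $N\to M$. Atoms over the variables of one chain are eventually admissible. Hence on that chain $e(g(x))=h(x)$ defines a section, whose image contains $h(\var(\gamma))$. So $N$ covers $M$, and $N\models\theta$.
\end{proof}

\subsection{Decision Procedure for Guarded Knowledge Bases}

We now reduce PG to GNFO. For each value of the support of an existential quantifier, we keep a stock of $m$ candidate witnesses. The remaining variables only select one of them, so the quantifier becomes a finite disjunction.

Fix a PG sentence $\varphi$ with $w$ variables. For each non-empty set $X$ of its variables, take a new predicate of arity $|X|$. Let $[X]$ be this predicate applied to the variables of $X$ in a fixed order, and let $[\emptyset]$ be $\top$.

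\begin{definition}[Translation]\label{def:tr}
For subformulas of $\varphi$, put $\alpha^*=([\var(\alpha)]\to\alpha)$ and $(\gamma\to\chi)^*=(\gamma\to\chi^*)$. The map $^*$ fixes $\top,\bot,\neg\alpha$ and commutes with $\wedge,\vee,\forall$. For an occurrence of $\exists y\,\chi$ with support $U$, listed as $\bar u$, put
\[
(\exists y\,\chi)^*=\bigvee_{j=1}^m\forall y\,\big(W_j(\bar u,y)\to\chi^*\big)\ ,\qquad m=(w+1)\,r\ .
\]
The predicates $W_j$ are new for this occurrence. With $k$ the quantifier rank of $\chi^*$, the number $r$ bounds the number of $\equiv_k$-classes of structures with $|U|+1$ distinguished elements, over the predicates of $\chi^*$ and the constants of $\varphi$.

The sentence $\varphi^\sharp$ is the conjunction of $\varphi^*$ and the universal closures of
\begin{gather*}
[X]\to[Y]\quad(Y\subseteq X),\qquad\gamma\to[\var(\gamma)]\quad(\gamma\text{ a guard of }\varphi),\\
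[U]\to\exists y\,W_j(\bar u,y),\qquad W_j(\bar u,y)\to[U\cup\{y\}]\ .
\end{gather*}
\end{definition}

These four kinds of \emph{axioms} are in GNFO. Pushing the negation in $\neg\varphi^*$ inwards leaves only $\exists,\wedge,\vee$, atoms, and formulas $[\var(\alpha)]\wedge\neg\alpha$. So $\varphi^\sharp$ is, up to this rewriting, a GNFO sentence.

The map $^*$ preserves quantifier rank. By the usual count of types, we can take $r$ to be a tower of $O(|\varphi|)$ exponentials in $|\chi^*|+|\varphi|$. There are at most $|\varphi|$ nested steps. Hence $\varphi^\sharp$ is computable in time bounded by a tower of height $O(|\varphi|^2)$.

\begin{proposition}[Soundness]\label{pr:sound}
Every model of $\varphi^\sharp$ is a model of $\varphi$.
\end{proposition}
\begin{proof}
In a model of the axioms, we show by induction that $\chi^*$ implies $\chi$ under every assignment that satisfies $[X]$ for all $X\in\ex(\chi)$. This is clear for atoms, negated atoms, $\top,\bot,\wedge,\vee$. It holds for $\forall x$ because $x$ is not exposed. If a guard $\gamma$ is true, the first two axioms give $[X]$ for the sets $X\subseteq\var(\gamma)$ that it removed.

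For $\exists y\,\chi$, let the $j$-th disjunct be true. Since $[U]$ holds, some $y$ satisfies $W_j(\bar u,y)$. This $y$ satisfies $\chi^*$ and $[U\cup\{y\}]$. So $[X]$ holds also for the sets $X\in\ex(\chi)$ containing $y$, and $\chi$ follows.
\end{proof}

\begin{proposition}[Completeness]\label{pr:compl}
Every model $M$ of $\varphi$ is a substructure of a structure that expands to a model of $\varphi^\sharp$.
\end{proposition}
\begin{proof}
\emph{The structure.} Consider the tree of all finite sequences of pairs $(A,i)$, where $A\subseteq M$, $|A|\le w$ and $0\le i\le w$. For each node $t$ define an injection $e_t$ on $M$. At the root it is the identity. At the child $t(A,i)$ it agrees with $e_t$ on $A$ and on the constants, and takes fresh values elsewhere. Call $e_t(M)$ the \emph{bag} of $t$. Let $N$ be the union of the bags, with $p^N=\bigcup_te_t(p^M)$, and put $\pi(e_t(a))=a$. Then $N$ covers $M$ via $\pi$, each $e_t$ is a section, and $M$ is a substructure of $N$.

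For a node $s=t(A,i)$, let $N_s$ be the union of the bags in the subtree rooted at $s$, and let $N^s$ be the union of all other bags. A fresh value occurs only in the subtree where it was created. Hence
\begin{equation}\label{eq:sep}
N_s\cap N^s\text{ consists of }e_t(A)\text{ and the constants.}
\end{equation}

Let $[X]$ hold of exactly the tuples that lie in a bag. This satisfies the first two axioms. We interpret the predicates $W_j$ from the innermost quantifiers outwards, so that each of their tuples lies in a bag. At the same time we prove, for subformulas $\chi$ and assignments $g$ of the $w$ variables into $N$:
\begin{quote}
$(\dagger)$ if each $g(X)$ with $X\in\ex(\chi)$ lies in a bag and $M\models\chi[\pi g]$, then $N\models\chi^*[g]$.
\end{quote}
All cases but $\exists y\,\chi$ are as in Proposition~\ref{pr:pres}, using the sections $e_t$. So assume that the predicates of $\chi^*$ are interpreted and that $(\dagger)$ holds for $\chi$. Below, $\equiv_k$ refers to the rank and signature of Definition~\ref{def:tr}.

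\emph{The stock of witnesses.} For each $|U|$-tuple $\bar a$ that lies in a bag, fix a node $t$ whose bag contains it. Let $A$ be the set of entries of $\pi\bar a$, and put $s_i=t(A,i)$ for $0\le i\le w$. The bag of $s_i$ contains $\bar a$. In this bag choose $b_{i,1},\dots,b_{i,r}$, repetitions allowed, so that every $b$ in the bag satisfies
\begin{equation}\label{eq:rep}
(N_{s_i},\bar a,b)\equiv_k(N_{s_i},\bar a,b_{i,l})\quad\text{for some }l.
\end{equation}
Index the $m$ new predicates by the pairs $(i,l)$. Let $W_{i,l}$ consist of the tuples $(\bar a,b_{i,l})$, one for each $\bar a$. These lie in bags, and the last two axioms hold.

\emph{The stock suffices.} Let $g$ satisfy the premise of $(\dagger)$ for $\exists y\,\chi$, with witness $c\in M$. Put $\bar a=g(\bar u)$ and take the nodes $s_i$ chosen for $\bar a$. The $w+1$ sets $N_{s_i}\setminus N^{s_i}$ are pairwise disjoint, and $g$ has at most $w$ values. So for some $i$ all values of $g$ lie in $N^{s_i}$.

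Let $b=e_{s_i}(c)$. Then $\bar a$ and $b$ share a bag, so $(\dagger)$ for $\chi$ gives $N\models\chi^*[g[y\mapsto b]]$. Choose $l$ by (\ref{eq:rep}). Every tuple of every relation lies in a bag, hence in $N_{s_i}$ or in $N^{s_i}$. By (\ref{eq:sep}), Proposition~\ref{pr:comp} applies and gives $N\models\chi^*[g[y\mapsto b_{i,l}]]$. As $b_{i,l}$ is the only $y$ with $W_{i,l}(\bar a,y)$, the disjunct $(i,l)$ of $(\exists y\,\chi)^*$ is true.

Finally, $(\dagger)$ for $\varphi$ gives $N\models\varphi^*$.
\end{proof}

\noindent Propositions~\ref{pr:gnfo}, \ref{pr:sound} and~\ref{pr:compl} now yield our main results.

\begin{theorem}[Decidability of PG]\label{th:pg}
Satisfiability of PG sentences is in \Tower, and every satisfiable PG sentence has a finite model. For a fixed PG sentence, satisfiability together with a given finite set of facts is in NP.
\end{theorem}
\begin{proof}
Facts persist from a substructure to its extensions. So, for any set $D$ of facts without the new predicates, $\varphi\wedge D$ is satisfiable if and only if $\varphi^\sharp\wedge D$ is. Moreover, a finite model of $\varphi^\sharp$ is one of $\varphi$. Apply Proposition~\ref{pr:gnfo} to $\varphi^\sharp$.
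\end{proof}

\begin{theorem}[Query answering]\label{th:main}
Entailment of $\FO_1$ queries from guarded KBs is in \Tower, and in coNP in data complexity. A query that is not entailed fails in a finite model of the KB.
\end{theorem}
\begin{proof}
By Proposition~\ref{pr:embed}, Theorem~\ref{th:pg} applies to $K\wedge\neg q^+$.
\end{proof}

Negative knowledge often has the unguarded form ``no dessert contains any fish''. This is a \emph{product} $A(x)\wedge B(y)\to p(x,y)$ of unary predicates. Products can be compiled away, in the spirit of~\cite{RKH08}.

\begin{corollary}\label{co:prod}
Theorem~\ref{th:main} also holds for KBs that consist of facts, unary-negation sentences, inclusions $p(x,y)\to p'(x,y)$ and products.
\end{corollary}
\begin{proof}
For binary $p$, consider all $p'$ from which a possibly empty chain of inclusions leads to $p$. Let $\hat p(x,y)$ be the disjunction of the atoms $p'(x,y)$ and of the bodies of the products with head $p'$. Replace each $p$ by $\hat p$ in the unary-negation sentences and in $\neg q^+$. Keep the facts, and drop inclusions and products.

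A model of $K\wedge\neg q^+$ satisfies $p\leftrightarrow\hat p$ and hence the new sentence. Conversely, reinterpreting each $p$ as $\hat p$ turns a model of the new sentence into one of $K\wedge\neg q^+$. Since $\hat p$ is positive, quantifier-free and has no new variables, the proof of Proposition~\ref{pr:embed} puts the new sentence in PG.
\end{proof}

\begin{remark}\label{rem:pred}
Suppose the classes and properties of a \rdf\ graph are read as predicates, and its schema and $\star$ triples as axioms about them. Items 3--5 of $\Sigma_\rho$ then fall under Corollary~\ref{co:prod}, with auxiliary unary predicates for $\{s\}$ and for the subjects and objects of a property. So $\FO_1$ is decidable under this reading. The full semantics, in which classes and properties are also elements, is treated next, for $\FO_0$ only.
\end{remark}

\subsection{Decision Procedure for Rules and \rdf}

For rule KBs and $\FO_0$ there is a much cheaper method. A universal variable is replaced by a fresh constant, and we keep track of which witnesses may depend on it.

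\begin{example}
The rule $\n{dairy}(y)\to\exists z(\n{dessert}(z)\wedge\sn\n{contains}(z,y))$ entails $q_2$ of Example~\ref{ex:run}, but not $q_1$. Merely replacing $y$ by a fresh dairy product would turn both into the same query.
\end{example}

For a set $F$ of facts, let $\ch(F)$ be its \emph{Skolem chase}. This is the least set of atoms that contains $F$ and is closed under the rules, Skolemised with all body variables as arguments. We use two standard properties, both proved by induction on rule applications.
\begin{description}
\item[Extension:] if $F\subseteq F'$, then each homomorphism from $\ch(F)\cup F'$ to a model of the rules extends to $\ch(F')$.
\item[Renaming:] a map on constants that fixes those of the rules and sends $F$ into $F'$, applied inside terms, sends $\ch(F)$ into $\ch(F')$.
\end{description}

\begin{proposition}[Layering]\label{pr:layer}
Let $K=\Sigma\cup D$ be a rule KB, let $q\in\FO_0$, and let $q^+$ have $k$ universal blocks $\forall\bar y_i(\rho_i\to\cdot)$. For each $E\subseteq\{1,\dots,k\}$ one can compute in polynomial time a rule KB $K_E$ and a positive existential sentence $Q_E$ such that
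\[
K\models q\quad\text{if and only if}\quad K_E\models Q_E\text{ for all }E\ .
\]
It suffices to consider the sets $E$ that contain each $i$ for which $\rho_i$ has a match in $D$. If $\Sigma$ is Datalog and $K\not\models q$, then $q^+$ fails in the least model of $K$ and finitely many copies of ranges on disjoint tuples of fresh constants.
\end{proposition}
\begin{proof}
Add a unary predicate $\s{el}$, the rules $p(\bar x)\to\s{el}(x_j)$, and facts $\s{el}(c)$ for all constants of $K$ and $q$, of which we may assume there is one. Add $\s{el}(y)$ to the range of every quantified variable $y$. Entailment is unchanged: in one direction interpret $\s{el}$ as the whole domain, and in the other restrict the model to $\s{el}$. Now the variables of $\rho_i$ are exactly $\bar y_i$, and all elements of the chases below satisfy $\s{el}$.

\emph{Empty ranges.} Obtain $\psi_E$ from $q^+$ by replacing the universal subformulas with index outside $E$ by $\top$. Let $F_E$ be $D$ together with $\rho_i(\bar c_i)$ for $i\in E$, where the $\bar c_i$ are fresh. Then $K\models q$ if and only if $\Sigma\cup F_E\models\psi_E$ for all $E$. Indeed, $q^+$ implies $\psi_E$. Conversely, given a model of $K$, let $E$ index the ranges that are non-empty in it. The model expands to one of $F_E$, and in it $\psi_E$ is equivalent to $q^+$. This $E$ contains all $i$ for which $\rho_i$ has a match in $D$.

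Fix $E$. Its ranges are non-empty in all models of $F_E$. So in these models, after renumbering, $\psi_E$ is equivalent to a prenex sentence
\[
\exists\bar z_0\,(\forall\bar y_1{:}\rho_1)\,\exists\bar z_1\cdots(\forall\bar y_l{:}\rho_l)\,\exists\bar z_l\ \theta(\bar z_0,\dots,\bar z_l,\bar y_1,\dots,\bar y_l)
\]
with $\theta$ positive and quantifier-free. Take fresh tuples $\bar d_1,\dots,\bar d_l$ and put $U_i=\ch(F_E\cup\rho_1(\bar d_1)\cup\dots\cup\rho_i(\bar d_i))$. We claim that $\Sigma\cup F_E\models\psi_E$ if and only if
\begin{quote}
$(\ddagger)$ there are tuples $\bar b_i$ in $U_i$, for $0\le i\le l$, with $U_l\models\theta(\bar b_0,\dots,\bar b_l,\bar d_1,\dots,\bar d_l)$.
\end{quote}

\emph{If.} Let $M\models\Sigma\cup F_E$. Take a homomorphism $h_0\colon U_0\to M$ and choose $h_0(\bar b_0)$ for $\bar z_0$. Given a value $\bar a_i$ of $\bar y_i$ that satisfies $\rho_i$, use Extension to extend $h_{i-1}$ to $h_i\colon U_i\to M$ with $h_i(\bar d_i)=\bar a_i$. Choose $h_i(\bar b_i)$ for $\bar z_i$. At the end $\theta$ holds, because $h_l$ preserves it.

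\emph{Only if.} Let $U$ be the chase of $F_E$ and fresh copies $\rho_i(\bar d_{i,n})$, for $1\le i\le l$ and $n\in\mathbb N$. Then $U\models\psi_E$. Go through the prefix and pick witnesses $\bar b'_i$ for $\bar z_i$. For $\bar y_i$, pick a copy $\bar d_{i,n_i}$ none of whose constants occurs in the terms $\bar b'_0,\dots,\bar b'_{i-1}$. Let $\sigma_i$ send $\bar d_{j,n_j}$ to $\bar d_j$ for $j\le i$, and every other copy $\bar d_{j,n}$ to $\bar c_j$. By Renaming, $\sigma_i$ maps $U$ into $U_i$. By the choice of copies, $\sigma_l(\bar b'_i)=\sigma_i(\bar b'_i)$. So the tuples $\sigma_l(\bar b'_i)$ witness $(\ddagger)$.

For Datalog all terms are constants, so $v+1$ copies of each range suffice, where $v$ is the number of variables in the prefix. If $(\ddagger)$ fails, this finite $U$ falsifies $\psi_E$ and hence $q^+$. This proves the last assertion.

\emph{Layers.} Take copies $p^0,\dots,p^l$ of each predicate, and write superscripts for the corresponding copies of formulas. Let $K_E$ consist of $\Sigma^0,\dots,\Sigma^l$, the rules $p^{i-1}(\bar x)\to p^i(\bar x)$, the facts $F_E^0$, and $\rho_i^i(\bar d_i)$ for $1\le i\le l$. Let
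\[
Q_E=\exists\bar z_0\cdots\exists\bar z_l\ \Big(\theta^l(\bar z_0,\dots,\bar z_l,\bar d_1,\dots,\bar d_l)\wedge\bigwedge_{i=0}^l\ \bigwedge_{z\in\bar z_i}\s{el}^i(z)\Big).
\]
The structure whose $i$-th layer is $U_i$ is a model of $K_E$. So $K_E\models Q_E$ implies $(\ddagger)$. Conversely, in any model of $K_E$, Extension gives homomorphisms $h_0\subseteq\dots\subseteq h_l$ from the $U_i$ to its layers. They carry a witness of $(\ddagger)$ to a match of $Q_E$.
\end{proof}

\begin{corollary}
Consider one of the classes of Datalog, linear, guarded, frontier-guarded or weakly acyclic rules. An upper bound of \textsc{PSpace}, \textsc{ExpTime} or \textsc{2ExpTime} for conjunctive query entailment carries over to $\FO_0$. So does a polynomial bound on data complexity.
\end{corollary}
\begin{proof}
The added rules are linear Datalog rules and create no cycle between predicates, so $K_E$ stays in the class. Evaluating in the chase shows that $K_E$ entails $Q_E$ if and only if it entails one disjunct of its disjunctive normal form. The sets $E$ and the disjuncts can be enumerated in polynomial space. For fixed $q$ their number is constant.
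\end{proof}

\begin{theorem}[Queries over \rdf]\label{th:rdf}
Deciding $G\models q$ for a \rdf\ graph $G$ is NP-complete for plain queries and $\Pi^p_2$-complete for $\FO_0$ queries. For each fixed $\FO_0$ query it is in P.
\end{theorem}
\begin{proof}
Write $q^+$ with triple atoms. Give each universal variable $y$ a companion $y'$ in the same block, and add $\s{comp}(y,y')\wedge\s{comp}(y',y)$ to the range. The resulting $\FO_0$ query $q'$ is equivalent to $q$ in models of $G$. So $\Sigma_\rho\cup D_G\models q'$ implies $G\models q$. If instead $q'$ is not entailed, take the finite countermodel of Proposition~\ref{pr:layer}. Its elements are distinct constants. Each has exactly one $\s{comp}$-partner, since no rule derives $\s{comp}$. Hence it is a model of $G$, and $G\not\models q$.

As $\Sigma_\rho$ is fixed, the rules of $K_E$ have a bounded number of variables. So the least model of $K_E$ is computable in polynomial time, and $Q_E$ can be checked in it in NP. Quantifying over $E$ gives $\Pi^p_2$, and P for fixed $q$. For plain $q$, all ranges of $q'$ have a match in $D_G$, so a single $E$ suffices.

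For hardness, take a Boolean formula $\forall\bar X\exists\bar Y\,\phi$ with $\phi$ in conjunctive normal form. Let $G=\{(a_1,\s{type},t),(a_0,\s{type},f)\}$. Let $q$ be $\exists\bar z\,\phi'$, where $\phi'$ replaces
\[
Y_j,\ \neg Y_j,\ X_i,\ \neg X_i\qquad\text{by}\qquad t(z_j),\ f(z_j),\ \exists y\,c_i(y),\ (\forall y{:}c_i(y))\bot\ .
\]
Suppose the formula is true. In a model of $G$, let $X_i$ be true when $c_i$ is non-empty, and choose $z_j\in\{a_0,a_1\}$ according to a satisfying $\bar Y$. So $G\models q$. Conversely, given $\bar X$, add $(a_1,\s{type},c_i)$ for each true $X_i$. The least model has no further triples. A match of $q$ in it satisfies $\phi$, with $Y_j$ true exactly when $z_j=a_1$. Without $\bar X$ the query is plain, which gives NP-hardness.
\end{proof}

\subsection{Lower Bounds}

The cost of Theorem~\ref{th:main} cannot be avoided. Let $K_0$ be the guarded KB
\begin{gather*}
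\forall x\,(\n{on}(x)\vee\sn\n{on}(x)),\qquad\forall x\exists y\,\n{cell}(x,y),\\
\forall x\forall y\,\big(\n{cell}(x,y)\to\exists z\,(\n{cell}(x,z)\wedge\n{next}(y,z))\big).
\end{gather*}

\begin{proposition}\label{pr:tower}
Deciding $K_0\models q$ for plain queries $q$ is \Tower-hard.
\end{proposition}
\begin{proof}
Let $V_0=\{\emptyset\}$ and let $V_{k+1}$ be the power set of $V_k$. \emph{Typed formulas} have variables $x^k$ ranging over $V_k$ and atoms $z^k\in x^{k+1}$. Truth of typed sentences is \Tower-hard, since they encode computations whose length is a tower of exponentials~\cite{Statman79,Mairson92}. (These papers start from a two-element set, which is our $V_1$.) We simulate typed formulas by nested counters. The difficulty is that $\neg q^+$ cannot ask for the existence of a cell of a given element.

A typed formula has \emph{level} $k$ if its free variables have type at most $k$ and its bound variables have type below $k$. Put $\s{eq}_0=\s{succ}_0=\top$ and $\s{lt}_0=\bot$. With $z,u$ of type $k$, put
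\begin{align*}
\s{eq}_{k+1}(x,y)&=\forall z\,(z\in x\leftrightarrow z\in y),\\
\s{lt}_{k+1}(x,y)&=\exists z\,\big(z\notin x\wedge z\in y\wedge\forall u\,(\s{lt}_k(z,u)\to(u\in x\leftrightarrow u\in y))\big),\\
\s{succ}_{k+1}(x,y)&=\forall z\,\big((z\in x\leftrightarrow z\in y)\leftrightarrow\exists u\,(\s{lt}_k(u,z)\wedge u\notin x)\big).
\end{align*}
The formulas with index $k$ have level $k$. They define equality, the order of binary numbers, and its cyclic successor on $V_k$.

Call a classical formula \emph{negative} if it is built from negated relational atoms, $\top$ and $\bot$ by $\wedge,\vee,\forall,\exists$. The negation of a negative sentence is equivalent to $q^+$ for a plain $q$. Let $\s b_0(x)=\neg\n{on}(x)$ and $\s b_1(x)=\neg\sn\n{on}(x)$. We work in models of $K_0\wedge\forall x(\s b_0(x)\vee\s b_1(x))$, where each element satisfies exactly one of the two. This is its \emph{bit}.

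By induction on the level, we define negative formulas $\s{good}_k(x)$ and negative translations $\tr\theta$ of typed formulas, taken in negation normal form. Let $\s{good}_0=\top$, let $\tr\cdot$ commute with $\top,\bot,\wedge,\vee$, and put
\begin{align*}
\s{good}_{k+1}(x)={}&\forall y\forall z\,\Big(\neg\n{cell}(x,y)\vee\neg\n{cell}(x,z)\vee\Big[\s{good}_k(y)\\
&\qquad\wedge\big(\neg\n{next}(y,z)\vee\tr{\s{succ}_k(y,z)}\big)\\
&\qquad\wedge\big(\tr{\neg\s{eq}_k(y,z)}\vee\s b_0(y)\vee\s b_1(z)\big)\Big]\Big),\\
\tr{z^k\in x}={}&\forall y\,\big(\neg\n{cell}(x,y)\vee\tr{\neg\s{eq}_k(y,z)}\vee\s b_1(y)\big),\\
\tr{z^k\notin x}={}&\forall y\,\big(\neg\n{cell}(x,y)\vee\tr{\neg\s{eq}_k(y,z)}\vee\s b_0(y)\big),\\
\tr{\exists z^k\theta}={}&\exists z\,\big(\s{good}_k(z)\wedge\tr\theta\big),\\
\tr{\forall z^k\theta}={}&\exists x\,\big(\s{good}_{k+1}(x)\wedge\forall z\,(\neg\n{cell}(x,z)\vee\tr\theta)\big),
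\end{align*}
with fresh auxiliary variables. Every element has $0$-value $\emptyset$. Its $(k+1)$-value is the set of $k$-values of its cells with bit $1$.

\emph{Claim.} Suppose some element satisfies $\s{good}_k$ and $\theta$ has level $k$. Give each free variable of type $j$ a value satisfying $\s{good}_j$. Then $\tr\theta$ holds if and only if $\theta$ holds of the corresponding $j$-values.

For $k=0$ there are no atoms or quantifiers. For the step, let $a$ satisfy $\s{good}_{k+1}$. It has a cell, and all its cells satisfy $\s{good}_k$. So the claim for $k$ applies. By $K_0$, the cells of $a$ contain an infinite $\n{next}$-walk, along which the $k$-values follow the cyclic successor. Hence they exhaust $V_k$. By the third conjunct, cells of equal $k$-value have equal bits. In the same way, good elements exist at all lower levels and have these properties. Now use induction on $\theta$. The membership clauses are correct because a cell with the value of $z$ exists and its bit is determined. The quantifier clauses are correct because the cells of any good element are good and realise all values. This proves the claim.

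For each $n$ there is such a model with an element satisfying $\s{good}_n$. Its elements are the triples $(k,v,b)$ with $k\le n$, $v\in V_k$ and bit $b$. The cells of $(k+1,v,b)$ are $(k,u,1)$ for $u\in v$ and $(k,u,0)$ for $u\in V_k\setminus v$. Each $(0,\emptyset,b)$ is its own only cell. Finally, $\n{next}$ links $(k,u,b)$ to $(k,u',b')$ whenever $u'$ is the cyclic successor of $u$. By induction on $k$, using the claim, $(k,v,b)$ satisfies $\s{good}_k$ and has $k$-value $v$.

Therefore a typed sentence $\theta$ of level $n$ is true if and only if the negative sentence
\[
\forall x\,(\s b_0(x)\vee\s b_1(x))\wedge\exists x\,\s{good}_n(x)\wedge\tr\theta
\]
is satisfiable together with $K_0$. Its size is $2^{O(n^2)}|\theta|$, and \Tower\ is closed under complement.
\end{proof}

\begin{corollary}
Satisfiability of PG sentences is \Tower-complete. So is entailment from guarded KBs, for plain, $\FO_0$ and $\FO_1$ queries.
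\end{corollary}

\noindent Two small relaxations of Theorem~\ref{th:main} make the problem undecidable.

\begin{proposition}\label{pr:undec}
Entailment is undecidable
\begin{enumerate}
\item for plain queries over the KB $\{\forall x\forall y\,(r(x,y)\vee\sn r(x,y))\}$;
\item for $\FO_2$ queries over the empty KB.
\end{enumerate}
\end{proposition}
\begin{proof}
Validity of equality-free sentences $\theta$ over one binary predicate $r$ is undecidable~\cite{BGG97}. Put $\theta$ in negation normal form, and let $q$ result from replacing $\neg$ by $\sn$.

For 1, the extension of $\sn r$ contains the complement of $r$ in every model, and may equal it. As $q^+$ is positive, $q$ is entailed exactly when $\theta$ is valid.

For 2, replace $r(x,x')$ in $q$ by $(\exists y{:}\,s(y,x)\wedge o(y,x'))\top$. This subquery is false exactly when it is not true. So the query is entailed if $\theta$ is valid. Otherwise $\theta$, being equality-free, fails in an infinite structure. On an infinite set, every binary relation has the form $\exists y(s(y,x)\wedge o(y,x'))$, so the query is not entailed.
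\end{proof}

\begin{remark}
The axioms $\neg\exists\bar x(p(\bar x)\wedge\sn p(\bar x))$ and excluded middle for unary predicates are in GNFO. So Theorem~\ref{th:main} still applies if contradictions are forbidden and classes are two-valued. Decidability comes from allowing a pair to be in neither extension of a property. Also, \cite{SC22} admits the no-value statements of~\cite{DPN15} only for a single triple, in order to avoid disjunction. The KB in item 1 is the four-valued reading of such a statement on the two triples $(x,r,y)$ and $(x,\sn r,y)$. For first-order queries, some restriction of this kind is therefore necessary.
\end{remark}

\section{Conclusions}\label{sec:concl}

Under four-valued semantics, all equality-free first-order queries can be answered under the OWA over guarded KBs and over \rdf\ graphs. The data complexity is in coNP and in P, respectively. The guarded case follows from a fact about classical logic: decidability and the finite model property survive when guards are required only for positive occurrences of atoms.

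Several cases remain open. We have not treated ranges with one parameter under the full semantics of \rdf, nor guarded KBs extended with number restrictions or transitive properties. The KB of Proposition~\ref{pr:tower} is not an $\mathcal{ALC}$ ontology, so the combined complexity for individual description logics may be much lower than \Tower. Finally, we do not know whether Theorem~\ref{th:char} holds over finite structures.

\end{document}
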